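# A Gaussian Transfer Principle for Entropic, Unbalanced and Classical Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic optimal transport (OT) between Gaussians is solvable because Sinkhorn's transform maps quadratics to quadratics. We show that this is one case of a general principle. Consider the quadratic cost and two measures $e^{-V}dx$, $e^{-W}dy$ on $\mathbb R^d$ with continuous $V,W$ and finite second moments. Take any inequality, valid for $|x|^2$, that bounds an average of a function at affine combinations of some points by an average at those points. If $W$ satisfies it and $V$ satisfies its adjoint, then the transport potentials satisfy the same two inequalities. This holds for Brenier potentials and for balanced and KL-unbalanced entropic potentials.

We deduce three sharp estimates that depend neither on the dimension nor on the regularization. First, for convex $V,W$, the Bregman divergences of the potentials are at least as symmetric as the less symmetric of those of $V$ and $W$. For convex polynomials, this gives a Hölder estimate at all scales that depends only on the degree. Second, the transport map is $\delta$-monotone when $\nabla V$ and $\nabla W$ are. Third, between well-conditioned log-concave Markov random fields, the Jacobian of the map decays exponentially in the graph distance, at the Gaussian rate. For balanced OT between such fields, under uniform Hessian bounds and on graphs of polynomial growth, we also show that each coordinate pair of the optimal plan is approximated by a transport problem whose dimension is polylogarithmic in the inverse accuracy.

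## 1 Introduction

Gaussian measures supply much of our intuition about OT in high dimension. Janati, Muzellec, Peyré and Cuturi [20] extended the Gaussian formulas to entropic and unbalanced OT. With these formulas, a question about a transport map becomes a question about a matrix. One can read off whether the map distorts shapes, or whether one coordinate influences a distant one.

For other marginals such questions are much harder. The regularity theory of the Monge–Ampère equation [4] has constants that depend on the dimension and on ratios of densities. We give a way to carry Gaussian properties over to non-Gaussian marginals with no loss in the constants.

**From closed forms to invariant cones.** The computation in [20] rests on the invariance of quadratics under Sinkhorn's transform. Quadratics can be described by identities between their values at a few points. Relaxing such an identity to an inequality gives an infinite-dimensional cone of functions. We prove that Sinkhorn's transform sends each of these cones into an adjoint cone, exactly as the Legendre transform does.

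**On the limits of Hessian bounds.** The main dimension-free tool in OT is Caffarelli's contraction theorem [5]. It bounds the Lipschitz constant of the map, given an upper bound on $\nabla^2V$ and a lower bound on $\nabla^2W$. Already for $V(x)=x^4$ and a Gaussian target, the map is not Lipschitz. Moreover, a Lipschitz bound does not tell which coordinates of the input affect a given coordinate of the output. Our results address both situations.

**Related work.** Entropic proofs of the contraction theorem were given by Fathi, Gozlan and Prod'homme [14] and by Chewi and Pooladian [6]. The closest work to ours is that of Gozlan and Sylvestre [17]. They use the Prékopa–Leindler inequality to exchange moduli of convexity and smoothness through Sinkhorn's transform; see also [16]. Other extensions concern the Laplacian [13], heavy tails [1], Lipschitz perturbations [19], and third derivatives under second- and third-order bounds on $V,W$ [21]. Interior estimates that are uniform in the regularization but depend on the dimension appear in [18].

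We replace Prékopa–Leindler by a forward–reverse Brascamp–Lieb inequality [25, 10]. That inequality is known, and the proof we include follows Lehec [23, 24]. For graphical models, sparsity of triangular maps is studied in [28], and local comparison of the measures themselves in [11]. To our knowledge, the transfer principle and Theorems 2–5 are new, including for unregularized OT.

**Contributions.**

- Theorem 1 is the transfer principle for balanced OT between positive continuous densities with finite second moments.
- Theorems 2 and 3 show that Bregman symmetry and $\delta$-monotonicity pass from $V,W$ to the potentials with the same constants.
- Theorems 4 and 5 show that OT between well-conditioned log-concave Markov random fields is local, both in the input point and in the marginals.
- Theorem 6 extends Theorems 1–4 to unbalanced OT with positive entropic regularization.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The block of a matrix $H$ with rows in $S$ and columns in $S'$ is $H_{SS'}$. The Bregman divergence of a differentiable function $v$ is
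$$D_v(y,x)=v(y)-v(x)-\langle\nabla v(x),y-x\rangle .$$
For finite measures, $\mathrm{KL}(\mu\|\nu)=\int \mathsf h(d\mu/d\nu)\,d\nu$ with $\mathsf h(s)=s\log s-s+1$. Throughout we assume:

**(A)** $\alpha=e^{-V}dx$ and $\beta=e^{-W}dy$ have finite mass and finite second moments, and $V,W:\mathbb R^d\to\mathbb R$ are continuous.

Except in Section 4, both measures have mass one.

## 2 Reminders on Optimal Transport

**The transport problem.** For $\sigma\ge0$, in the normalization of [20], let
$$\mathrm{OT}_\sigma(\alpha,\beta)=\min_{\pi\in\Pi(\alpha,\beta)}\int|x-y|^2d\pi+2\sigma^2\,\mathrm{KL}(\pi\|\alpha\otimes\beta).$$
Here $\Pi(\alpha,\beta)$ is the set of couplings, and the last term is absent when $\sigma=0$. The minimizer $\pi$ is unique.

For $\sigma=0$ the value is $W_2^2(\alpha,\beta)$, and $\pi$ lies on the graph of $T=\nabla\varphi$ with $\varphi$ convex [3]. We denote by $\psi$ the convex potential of the map from $\beta$ to $\alpha$. Under (A), both potentials are finite and $C^1$ on $\mathbb R^d$ [9].

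**Sinkhorn's equations.** For $\sigma>0$, define the convex function
$$\mathcal L_\sigma v(x)=\sigma^2\log\int e^{(\langle x,y\rangle-v(y))/\sigma^2}dy .$$
The optimal plan is given by
$$\frac{d\pi}{d\alpha\, d\beta}(x,y)=e^{(\langle x,y\rangle-\varphi(x)-\psi(y))/\sigma^2},\tag{1}$$
where
$$\varphi=\mathcal L_\sigma(\psi+\sigma^2W),\qquad \psi=\mathcal L_\sigma(\varphi+\sigma^2V).\tag{2}$$
Every integrable solution of (2) gives the optimal plan, and such a solution is unique up to opposite additive constants [26]. The dual variables of [20] are $f=|x|^2-2\varphi$ and $g=|y|^2-2\psi$. The transport map is $T(x)=\mathbb E_\pi[Y\mid X=x]=\nabla\varphi(x)$.

**The Gaussian case.** For Gaussian marginals, $\varphi$ and $\psi$ are quadratic [20]. For two standard Gaussians, $T(x)=C_\sigma x$ with $C_\sigma=(1+\sigma^4/4)^{1/2}-\sigma^2/2$.

## 3 Entropy-Regularized Optimal Transport beyond Gaussians

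**Gaussian inequalities.** Let $p_1,\dots,p_n$ and $q_1,\dots,q_m$ be two families of positive weights, each summing to one. Equip $(\mathbb R^d)^n$ with the inner product $\sum_ip_i\langle y_i,y_i'\rangle$, and $(\mathbb R^d)^m$ with the analogous one for $q$.

A linear map $R:(\mathbb R^d)^n\to(\mathbb R^d)^m$ is *admissible* if
$$R(z,\dots,z)=(z,\dots,z)\ \text{ for all }z\in\mathbb R^d,\qquad\text{and}\qquad\|R\|\le1 .$$
Let $\mathcal C(R)$ be the set of continuous $v:\mathbb R^d\to\mathbb R$ such that
$$\sum_{j=1}^mq_j\,v\big((Ry)_j\big)\le\sum_{i=1}^np_i\,v(y_i)\qquad\text{for all }y\in(\mathbb R^d)^n.\tag{3}$$

The condition $\|R\|\le1$ says exactly that the standard Gaussian potential $|x|^2/2$ satisfies (3). Jensen's inequality is one example, but the coefficients of $R$ may also be negative or matrix-valued. The set $\mathcal C(R)$ is a convex cone, contains the constants, and is closed under locally uniform limits.

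The adjoint $R^*$ is also admissible. Indeed, for a constant tuple $\mathbf z$ we have $\langle R^*\mathbf z,\mathbf z\rangle=|z|^2$, and $R^*\mathbf z$ has norm at most $|z|$. This forces $R^*\mathbf z=\mathbf z$.

**Theorem 1.** *Let $\alpha,\beta$ be probability measures satisfying (A), let $\sigma\ge0$, and let $R$ be admissible. Then*
$$V\in\mathcal C(R^*),\ \ W\in\mathcal C(R)\qquad\Longrightarrow\qquad\varphi\in\mathcal C(R^*),\ \ \psi\in\mathcal C(R).$$

**Remark 1.** The norm condition is essentially automatic. Suppose that $R$ fixes constant tuples, and that $W\in C^2$ satisfies (3) and has a positive definite Hessian $H$ at some point $z$. The gap in (3) is minimal at $(z,\dots,z)$, so its Hessian there is positive semidefinite. Thus $R$ is a contraction for the norm defined by $H$. The change of variables $(x,y)\mapsto(H^{-1/2}x,H^{1/2}y)$ preserves $\langle x,y\rangle$ and reduces this case to Theorem 1.

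**Remark 2.** The contraction theorem for $0\preceq\nabla^2V\preceq I\preceq\nabla^2W$ is a special case. Take the product of each marginal with a standard Gaussian on $\mathbb R^d$. On pairs of points of $\mathbb R^{2d}$, with equal weights, let
$$R(z+h,z-h)=(z+Ah,z-Ah),\qquad A(h_1,h_2)=(0,h_1).$$
The hypotheses of Theorem 1 hold, and the first potential is $\varphi(x_1)+C_\sigma|x_2|^2/2$. The conclusion with $h_1=0$ reads $\nabla^2\varphi\preceq C_\sigma I$, which is the bound of [5, 6].

We split the proof of Theorem 1 into three propositions and a passage to the limit $\sigma\to0$. All proofs are in the appendix.

**Sinkhorn's transform and invariant cones.** The first proposition is a geometric case of the forward–reverse Brascamp–Lieb inequality [25, 10].

**Proposition 1.** *Let $R$ be admissible. Let $F_i,G_j:\mathbb R^d\to\mathbb R$ be continuous, with $\sum_ip_iF_i(y_i)\le\sum_jq_jG_j((Ry)_j)$ for all $y$. Then*
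$$\sum_ip_i\log\int e^{F_i}\le\sum_jq_j\log\int e^{G_j}.$$

Applied to exponential tilts of a single function, it extends the invariance of quadratics in [20, Proposition 1].

**Proposition 2.** *Let $R$ be admissible and $\sigma>0$. If $v\in\mathcal C(R)$ and $\mathcal L_\sigma v$ is finite everywhere, then $\mathcal L_\sigma v\in\mathcal C(R^*)$.*

We then solve the dual problem inside these cones. This avoids any analysis of the convergence of Sinkhorn's algorithm.

**Proposition 3.** *Let $\sigma>0$, and let $V\in\mathcal C(R^*)$ and $W\in\mathcal C(R)$ be as in Theorem 1. Then (2) has a solution in $\mathcal C(R^*)\times\mathcal C(R)$ with $\varphi\in L^1(\alpha)$ and $\psi\in L^1(\beta)$.*

**Properties of the transport map.** We use two families of admissible maps, both acting on pairs of points.

**Lemma 1.** *Let $v\in C^1(\mathbb R^d)$.*

*(i) Let $M$ be a matrix with $M+M^\top\succeq0$. There are admissible maps $R^M_t$, $t>0$, with $(R_t^M)^*=R_t^{M^\top}$, such that $v\in\bigcap_t\mathcal C(R^M_t)$ if and only if*
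$$\langle\nabla v(x)-\nabla v(x'),M(x-x')\rangle\ge0\qquad\text{for all }x,x'.\tag{4}$$

*(ii) Let $c\ge1$. There are self-adjoint admissible maps $R^c_t$, $0<t<1$, such that $v\in\bigcap_t\mathcal C(R^c_t)$ if and only if*
$$D_v(y,x)\le c\,D_v(x,y)\qquad\text{for all }x,y.\tag{5}$$

We call a convex $C^1$ function satisfying (5) *$c$-symmetric*. The best value of $1/c$ is the symmetry coefficient of [2]. In Monge–Ampère theory, (5) is a form of the engulfing property, and its link with Hölder regularity is known [15]. The condition is preserved by sums and by affine changes of variables, and it requires no bound on the Hessian.

**Theorem 2.** *Assume (A) and let $\sigma\ge0$. If $V$ and $W$ are $c$-symmetric, then so are $\varphi$ and $\psi$. Consequently, for all $x,h$ and $0\le t\le1$,*
$$t^{1+c}D_\varphi(x+h,x)\le D_\varphi(x+th,x)\le t^{1+1/c}D_\varphi(x+h,x).\tag{6}$$
*Moreover, for every $r>0$ and $|x'-x|\le r$,*
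$$|T(x')-T(x)|\le4\Big(\frac{|x'-x|}{r}\Big)^{1/c}\sup_{|z-x|\le r}|T(z)-T(x)|.\tag{7}$$
*Convex polynomials of degree at most $2k$ are $c$-symmetric with $c=\frac{1+\xi_k}{1-\xi_k}$, where $\xi_k$ is the largest zero of the $k$-th Legendre polynomial.*

For degree two we get $c=1$, and (6) says that $\varphi$ is quadratic, as in [20]. For degree four we get $c=2+\sqrt3$, whatever the dimension and the coefficients. Estimates (6) and (7) hold with the same constants at every point and every scale.

The next property concerns the distortion of shapes. For $0<\delta\le1$, a map $F$ is *$\delta$-monotone* if
$$\langle F(x)-F(x'),x-x'\rangle\ge\delta\,|F(x)-F(x')|\,|x-x'|\qquad\text{for all }x,x' .$$

**Theorem 3.** *Assume (A) and let $\sigma\ge0$. If $V,W$ are $C^1$ and $\nabla V,\nabla W$ are $\delta$-monotone, then $T$ is $\delta$-monotone.*

By Kantorovich's inequality, the hypothesis holds with $\delta=2\sqrt\kappa/(1+\kappa)$ for convex $C^2$ functions whose Hessians satisfy $\lambda_{\max}\le\kappa\lambda_{\min}$ at each point. These Hessians may vanish or be unbounded.

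Kovalev [22] proved that a nonconstant $\delta$-monotone map of $\mathbb R^d$, $d\ge2$, is quasisymmetric with a modulus depending only on $\delta$. Hence, for $d\geq 2$, the map $T$ of Theorem 3 is quasiconformal, with linear distortion bounded independently of $d$ and $\sigma$.

**Locality for Markov random fields.** Let $G$ be a connected graph on $\{1,\dots,d\}$, with graph distance $\operatorname{dist}$. A $C^2$ function $v$ is *Markov* if $\partial_{ij}v=0$ whenever $\operatorname{dist}(i,j)\ge2$. For $\kappa>1$, set
$$\omega=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

**Theorem 4.** *Assume (A) and let $\sigma\ge0$. Suppose that each of $V,W$ has the form $v_0(x)+\sum_iv_i(x_i)$, where the $v_i$ are convex and $C^1$, and $v_0$ is convex and Markov with $\lambda_{\max}(\nabla^2v_0)\le\kappa\,\lambda_{\min}(\nabla^2v_0)$ at each point. Let $H=\nabla T(x)$ at any point where $T$ is differentiable. Then, for all disjoint nonempty sets of vertices $S,S'$,*
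$$\|H_{SS'}\|\le\frac{\sqrt{\|H_{SS}\|\,\|H_{S'S'}\|}}{\cosh\big(\omega\operatorname{dist}(S,S')\big)}.\tag{8}$$

Suppose in particular that $V,W$ are Markov with Hessians between $\ell I$ and $\kappa\ell I$, where $\ell>0$. Then $\|H\|\le\sqrt\kappa$ by [5, 6], and so
$$|\partial_jT_i(x)|\le2\sqrt\kappa\,\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{\operatorname{dist}(i,j)} .$$
This is the rate of Demko, Moss and Smith [12] for inverses of band matrices, now obtained for a nonlinear transport map. The exponential weights in the proof go back to Combes and Thomas [8].

The same weights allow us to compare two different transport problems.

**Theorem 5.** *Let $\sigma\ge0$ and $\ell>0$. Let $\pi,\pi'$ be the optimal plans for two pairs of probability measures $(\alpha,\beta)$ and $(\alpha',\beta')$. Suppose that $V,W,V',W'$ are $C^2$ with Hessians between $\ell I$ and $\kappa\ell I$, and that $V,W$ are Markov. Fix a vertex $o$ and $0\le\eta<\omega$, and set*
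$$|h|_o^2=\sum_ie^{-2\eta\operatorname{dist}(i,o)}h_i^2,\qquad\ell_\eta=\ell\big(\cosh^2\tfrac\eta2-\kappa\sinh^2\tfrac\eta2\big)>0 .$$
*Then, with the infimum taken over couplings of $(X,Y)\sim\pi$ and $(X',Y')\sim\pi'$,*
$$\inf\ \mathbb E\big[|X-X'|_o^2+|Y-Y'|_o^2\big]\le\frac{\mathbb E_{\alpha'}|\nabla V-\nabla V'|_o^2+\mathbb E_{\beta'}|\nabla W-\nabla W'|_o^2}{\ell_\eta^2}.\tag{9}$$

Thus a change of the marginals far from $o$ has little effect on the plan at $o$. This reduces the $d$-dimensional problem to small ones.

Let $x^*,y^*$ be the minimizers of $V,W$, and let $N$ be the ball of integer radius $r\ge1$ around $o$. Denote by $\pi^{o,r}$ the optimal plan, for the same $\sigma$, between the probability measures on $\mathbb R^N$ proportional to $e^{-V(x_N,x^*_{N^c})}$ and $e^{-W(y_N,y^*_{N^c})}$.

**Corollary 1.** *Let $V,W$ be as in Theorem 5. Suppose that every ball of radius $s\ge1$ in $G$ has at most $As^k$ vertices. Then the laws of $(X_o,Y_o)$ under $\pi$ and under $\pi^{o,r}$ are within $C\ell^{-1/2}e^{-\omega r/2}$ in $W_2$, where $C$ depends only on $\kappa,A,k$. In particular, for $\sigma=0$,*
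$$\Big|\,W_2(\alpha,\beta)-\Big(\sum_{o=1}^d\mathbb E_{\pi^{o,r}}(X_o-Y_o)^2\Big)^{1/2}\Big|\le C\sqrt{2d/\ell}\;e^{-\omega r/2}.$$

For fixed $\ell,\kappa,A,k$, the quantity $W_2(\alpha,\beta)/\sqrt d$ is therefore determined up to an error $\epsilon$ by $d$ transport problems of dimension $O(\log^k(1/\epsilon))$.

## 4 Entropy-Regularized OT between Unbalanced Measures

We now allow arbitrary positive masses. For $\sigma,\gamma>0$, the unbalanced problem of [7, 20] minimizes
$$J(\pi)=\int|x-y|^2d\pi+2\sigma^2\mathrm{KL}(\pi\|\alpha\otimes\beta)+\gamma\,\mathrm{KL}(\pi_1\|\alpha)+\gamma\,\mathrm{KL}(\pi_2\|\beta)$$
over finite nonnegative measures $\pi$, with marginals $\pi_1,\pi_2$.

**Optimality conditions.** With $\tau=\gamma/(\gamma+2\sigma^2)$, system (2) becomes
$$\varphi=\tau\mathcal L_\sigma(\psi+\sigma^2W)+\tfrac{1-\tau}2|x|^2,\qquad\psi=\tau\mathcal L_\sigma(\varphi+\sigma^2V)+\tfrac{1-\tau}2|y|^2.\tag{10}$$
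Each update is a convex combination of a balanced update and the Gaussian potential, which belongs to all our cones.

**Theorem 6.** *Assume (A) and let $\sigma,\gamma>0$. The functional $J$ has a unique minimizer, given by (1) for a solution of (10). Its conditional mean $T(x)=\mathbb E_\pi[Y\mid X=x]$ is the gradient of $\Phi=\mathcal L_\sigma(\psi+\sigma^2W)$. Moreover:*

*(i) If $R$ is admissible, $V\in\mathcal C(R^*)$ and $W\in\mathcal C(R)$, then $\varphi,\Phi\in\mathcal C(R^*)$ and $\psi\in\mathcal C(R)$.*

*(ii) Theorems 2, 3 and 4 hold for this map $T$, with $\Phi$ in place of $\varphi$ and the same constants.*

**Remark 3.** Taking $c=1$ recovers the fact that the unbalanced plan between scaled Gaussians is a scaled Gaussian [20, Theorem 3]. We do not treat the unbalanced problem with $\sigma=0$, nor an unbalanced version of Theorem 5.

## 5 Examples and Sharpness

The three sharpness examples are balanced and have $\sigma=0$. Normalizing constants are omitted.

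**Bregman symmetry.** For $1<p<\infty$, let $c(p)$ be the best constant in (5) for $|x|^p$ on $\mathbb R$. It is finite: the ratio of the two divergences is homogeneous of degree zero, and on the unit circle it extends continuously by $1$ at the diagonal. Theorem 2 therefore covers all potentials $\|Ax-b\|_p^p$ with $A$ injective, regardless of the conditioning of $A$.

Take $V=|x|^p$ and $W=|y|^{p'}$ with $1/p+1/p'=1$. Legendre duality gives $c(p')=c(p)$. Matching the tails gives $T(x)\sim\operatorname{sgn}(x)|x|^{p-1}$ at infinity. Hence $s^{-p}\varphi(sx)\to|x|^p/p$ as $s\to\infty$, together with first derivatives. So $\varphi$ is not $c$-symmetric for any $c<c(p)$.

**Distortion.** For $\alpha=\mathcal N(0,H^{-1})$ and $\beta=\mathcal N(0,H)$, we have $T=\nabla V=(\nabla W)^{-1}$. The maps $T$, $\nabla V$ and $\nabla W$ have the same best constant $\delta$, so Theorem 3 is sharp.

**Locality.** On a graph of maximal degree $\Delta$, Theorem 4 applies to
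$$\sum_{i\sim j}(x_i-x_j)^2+\sum_i(mx_i^2+x_i^4),\qquad m>0,$$
with $\kappa=1+2\Delta/m$.

To see that the rate $\omega$ is optimal, let $G$ be a cycle with shift matrix $P$, and let $b=e^{-\omega}$. Take $V=|x|^2/2$ and $W=\langle y,Ky\rangle/2$, where $K=(I-bP)(I-bP^\top)$. The condition number of $K$ is at most $\kappa$, and
$$\nabla T=K^{-1/2}=(I-bP)^{-1/2}(I-bP^\top)^{-1/2}.$$
Both binomial series have positive coefficients. Hence the entries at distance $1\le r\le d/2$ are at least $\binom{2r}r4^{-r}b^r\ge e^{-\omega r}/(2\sqrt r)$, while $\|\nabla T\|=(1-b)^{-1}$.

## Broader Impact

This work is theoretical. For the measures covered by Theorem 4 and Corollary 1, it justifies local parametrizations of transport maps. It also gives a way to build non-Gaussian reference values for high-dimensional OT solvers from small problems.

## Appendix

### A.1 Proof of the transfer principle

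**Proof of Proposition 1.** Let $(B_t)$ be a Brownian motion in $\mathbb R^d$, and write $\mathcal N_s=\mathcal N(0,sI)$. We use two facts due to Föllmer; see [23].

First, every progressively measurable drift $a$ satisfies
$$\mathrm{KL}\Big(\mathrm{Law}\Big(B_s+\int_0^sa_t\,dt\Big)\,\Big\|\,\mathcal N_s\Big)\le\frac12\,\mathbb E\int_0^s|a_t|^2dt .\tag{11}$$

Second, let $\varrho\,\mathcal N_s$ be a probability measure with $\varrho$ bounded. The solution of
$$dX_t=dB_t+\nabla\log(\varrho*\mathcal N_{s-t})(X_t)\,dt,\qquad X_0=0,$$
has law $\varrho\,\mathcal N_s$ at time $s$, and its drift gives equality in (11). The coefficient is smooth for $t<s$, so pathwise uniqueness holds and the solution is strong. Several such processes can therefore be driven by the same $B$.

Fix $s,r>0$, and let $\mu_i$ be the probability measure proportional to $e^{F_i}\mathbf 1_{\{|y|\le r\}}\mathcal N_s$. Construct $Y_i=B_s+\int_0^sa^i_t\,dt$ with law $\mu_i$ as above, and let $Z=RY$. Since $R$ is linear and fixes constant tuples,
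$$Z_j=B_s+\int_0^s(Ra_t)_j\,dt,\qquad a_t=(a^1_t,\dots,a_t^n).$$
By (11) and $\|R\|\le1$,
$$\sum_jq_j\,\mathrm{KL}(\mathrm{Law}(Z_j)\|\mathcal N_s)\le\sum_ip_i\,\mathrm{KL}(\mu_i\|\mathcal N_s).$$
The variables $Y_i$ and $Z_j$ are bounded, so the expectations below are finite. The hypothesis and the Gibbs variational inequality give
$$\begin{aligned}\sum_ip_i\log\int_{|y|\le r}e^{F_i}d\mathcal N_s&=\sum_ip_i\big[\mathbb EF_i(Y_i)-\mathrm{KL}(\mu_i\|\mathcal N_s)\big]\\&\le\sum_jq_j\big[\mathbb EG_j(Z_j)-\mathrm{KL}(\mathrm{Law}(Z_j)\|\mathcal N_s)\big]\\&\le\sum_jq_j\log\int e^{G_j}d\mathcal N_s .\end{aligned}$$
Add $\frac d2\log(2\pi s)$ to both sides, then let $s\to\infty$ and $r\to\infty$. Monotone convergence gives the claim. ∎

**Proof of Proposition 2.** Fix $z\in(\mathbb R^d)^m$ and let $x=R^*z$. For $w\in\mathbb R^d$, set
$$F_i(w)=\frac{\langle x_i,w\rangle-v(w)}{\sigma^2},\qquad G_j(w)=\frac{\langle z_j,w\rangle-v(w)}{\sigma^2}.$$
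By definition of the adjoint, $\sum_ip_i\langle x_i,y_i\rangle=\sum_jq_j\langle z_j,(Ry)_j\rangle$. Together with (3), this is the hypothesis of Proposition 1. Its conclusion is
$$\sum_ip_i\,\mathcal L_\sigma v\big((R^*z)_i\big)\le\sum_jq_j\,\mathcal L_\sigma v(z_j).$$
Finally, $\mathcal L_\sigma v$ is continuous because it is finite and convex. ∎

**Proof of Proposition 3.** We prove the statement for system (10), with $\gamma\in(0,\infty]$ and probability measures $\alpha,\beta$. The case $\gamma=\infty$, $\tau=1$ is system (2).

*A restricted dual problem.* Let $\chi(t)=e^t-1-t$, so that $\chi(t)\ge\max(0,|t|-1)$. Define
$$\mathcal E(f,g)=2\sigma^2\iint\chi\Big(\frac{f(x)+g(y)-|x-y|^2}{2\sigma^2}\Big)d\alpha\, d\beta+\gamma\int\chi\Big(\frac{-f}\gamma\Big)d\alpha+\gamma\int\chi\Big(\frac{-g}\gamma\Big)d\beta,$$
omitting the last two terms if $\gamma=\infty$. Let $\mathcal A$ be the set of pairs $(f,g)=(|x|^2-2\varphi,\,|y|^2-2\psi)$ with $\varphi\in\mathcal C(R^*)$ and $\psi\in\mathcal C(R)$ both convex. It contains $(0,0)$, and $\mathcal E(0,0)<\infty$ by (A).

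*Existence of a minimizer.* Let $(f_k,g_k)$ be a minimizing sequence in $\mathcal A$. If $\gamma<\infty$, the last two terms bound it in $L^1(\alpha)\times L^1(\beta)$. If $\gamma=\infty$, the first term bounds $f_k(x)+g_k(y)$ in $L^1(\alpha\otimes\beta)$. We then add opposite constants so that $\int g_k\,d\beta=0$, and integrating in $y$ gives the same conclusion.

The densities are locally bounded below, so the convex functions $\varphi_k,\psi_k$ are bounded in $L^1_{\rm loc}$. A subsequence therefore converges locally uniformly. The limit $(f,g)$ belongs to $\mathcal A$. By Fatou's lemma, it is integrable and minimizes $\mathcal E$ on $\mathcal A$.

*The minimizer is a fixed point.* Let
$$Z(x)=\int e^{(g(y)-|x-y|^2)/2\sigma^2}d\beta(y),\qquad\text{so that}\qquad\sigma^2\log Z=\mathcal L_\sigma(\psi+\sigma^2W)-\tfrac12|x|^2 .$$
Since $\mathcal E(f,g)<\infty$, the function $Z$ is finite almost everywhere. By convexity, $\mathcal L_\sigma(\psi+\sigma^2W)$ is finite everywhere. As $\psi+\sigma^2W\in\mathcal C(R)$, Proposition 2 shows that the convex function
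$$\tilde\varphi=\tau\mathcal L_\sigma(\psi+\sigma^2W)+\tfrac{1-\tau}2|x|^2$$
belongs to $\mathcal C(R^*)$. Hence $(\tilde f,g)\in\mathcal A$, where $\tilde f=|x|^2-2\tilde\varphi=-2\sigma^2\tau\log Z$.

With $g$ fixed, $\mathcal E(f,g)$ equals $\int e_x(f(x))\,d\alpha(x)$ plus a constant, where $e_x\ge0$ and
$$e_x'(t)=Z(x)\,e^{t/2\sigma^2}-e^{-t/\gamma}.$$
The unique minimizer of $e_x$ is $\tilde f(x)$. Minimality of $(f,g)$ forces $f=\tilde f$ almost everywhere, and then everywhere by continuity. This is the first equation in (10). The second follows by symmetry, since $R^*$ is admissible. ∎

**Proof of Theorem 1.** For $\sigma>0$, combine Proposition 3 with the uniqueness of the potentials up to constants.

For $\sigma=0$ we use the following result [27]. If the cost is continuous, nonnegative and $\alpha\otimes\beta$-integrable, then suitably normalized entropic dual potentials converge in $L^1(\alpha)\times L^1(\beta)$, along some sequence $\sigma\to0$, to optimal Kantorovich potentials.

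Our $\varphi$ and $\psi$ are convex, so this convergence is locally uniform, and the limits lie in $\mathcal C(R^*)$ and $\mathcal C(R)$. They satisfy $\varphi(x)+\psi(y)\ge\langle x,y\rangle$, with equality almost surely under the optimal plan. They are therefore the Brenier potentials, which are unique up to constants under (A). ∎

### A.2 Proofs of the properties of the transport map

**Proof of Lemma 1.** (i) Use the weights $(\frac12,\frac12)$, for which the pair $(z+h,z-h)$ has squared norm $|z|^2+|h|^2$. Set
$$R_t^M(z+h,z-h)=(z+h_t,z-h_t),\qquad h_t=e^{-tM}h .$$
Since $\|e^{-tM}\|\le1$, this map is admissible. Its adjoint is $R_t^{M^\top}$. Moreover,
$$\frac d{dt}\big[v(z+h_t)+v(z-h_t)\big]=-\langle\nabla v(z+h_t)-\nabla v(z-h_t),Mh_t\rangle .$$
So (4) implies (3) for all $t>0$. The converse follows by differentiating at $t=0$.

(ii) Use the weights $(\frac t{1+t},\frac1{1+t})$ on both sides. Every pair of points can be written uniquely as $(z+ch,z-th)$. Set
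$$R_t^c(z+ch,\,z-th)=(z-h,\,z+cth).$$
This map preserves the weighted mean of the two points, and multiplies their difference by $-\frac{1+ct}{c+t}\in[-1,0]$. Constant pairs are orthogonal to pairs of weighted mean zero, so $R_t^c$ is self-adjoint and admissible.

Inequality (3) for $R^c_t$ reads $Q(t)\le Q(1)$, where
$$Q(t)=\frac{v(z+cth)-v(z-th)}t .$$
With $x=z-th$ and $y=z+cth$, differentiation gives
$$(1+c)\,t^2Q'(t)=c\,D_v(x,y)-D_v(y,x).$$
So (5) makes $Q$ nondecreasing. Conversely, $Q(t)\le Q(1)$ for all $t<1$ gives $Q'(1)\ge0$, which is (5). ∎

**Proof of Theorem 2.** The first claim follows from Theorem 1 and Lemma 1(ii).

Fix $x$ and let $u(h)=D_\varphi(x+h,x)$. We have
$$\langle\nabla u(h),h\rangle=D_\varphi(x+h,x)+D_\varphi(x,x+h),$$
which lies between $(1+1/c)u(h)$ and $(1+c)u(h)$. Thus $t^{-1-1/c}u(th)$ is nondecreasing in $t>0$, and $t^{-1-c}u(th)$ is nonincreasing. This proves (6).

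Let $\Omega$ be the supremum in (7), and let $s=|x'-x|$. If $s=0$ or $s>r/2$, then (7) is immediate. Otherwise, note that $0\le u\le r\Omega$ on the ball of radius $r$. By convexity and (6),
$$s\,|\nabla u(x'-x)|\le\sup_{|h|\le2s}u(h)\le(2s/r)^{1+1/c}\,r\Omega .$$
Since $\nabla u(x'-x)=T(x')-T(x)$ and $2^{1+1/c}\le4$, this proves (7).

Finally, let $v$ be a convex polynomial of degree at most $2k$. The polynomial $P(t)=\frac{d^2}{dt^2}v(x+t(y-x))$ is nonnegative, has degree at most $2k-2$, and satisfies
$$D_v(y,x)=\int_0^1(1-t)P(t)\,dt,\qquad D_v(x,y)=\int_0^1tP(t)\,dt .$$
Gauss–Legendre quadrature with $k$ nodes is exact for both integrals. Its weights are positive, and its nodes satisfy $t_i\ge(1-\xi_k)/2$. Hence $1-t_i\le ct_i$ at every node, and (5) follows. ∎

**Proof of Theorem 3.** The inequality $\langle w,h\rangle\ge\delta|w||h|$ holds if and only if $\langle w,(I+\delta O)h\rangle\ge0$ for every orthogonal matrix $O$. So $\nabla v$ is $\delta$-monotone if and only if (4) holds for all $M=I+\delta O$. These matrices satisfy $M+M^\top\succeq0$, and their family is closed under transposition. Apply Lemma 1(i) and Theorem 1. ∎

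**Proof of Theorem 4.** Let $\rho$ be an integer-valued function on the vertices that changes by at most one along each edge. For $\eta\ge0$, set
$$E=\operatorname{diag}(e^{-\eta\rho_i}),\qquad M=E^2,\qquad\Sigma=\operatorname{diag}\big((-1)^{\rho_i}\big).$$
For a symmetric matrix $K$, define $K^\eta_{ij}=K_{ij}\cosh(\eta(\rho_i-\rho_j))$. This is the symmetric part of $EKE^{-1}$, so
$$\langle Kh,Mh\rangle=\langle K^\eta Eh,Eh\rangle .\tag{12}$$
Suppose that $K_{ij}=0$ whenever $\operatorname{dist}(i,j)\ge2$. Comparing entries, we get
$$K^\eta=\cosh^2(\tfrac\eta2)K-\sinh^2(\tfrac\eta2)\,\Sigma K\Sigma\ \succeq\ \big[\cosh^2(\tfrac\eta2)\lambda_{\min}(K)-\sinh^2(\tfrac\eta2)\lambda_{\max}(K)\big]I.\tag{13}$$

Take $\eta=\omega$, so that $\tanh^2(\eta/2)=1/\kappa$. By (12) and (13), $\langle\nabla^2v_0\,h,Mh\rangle\ge0$ everywhere. Integrating along segments gives (4) for $v_0$. The sum $\sum_iv_i(x_i)$ also satisfies (4), because $M$ is diagonal and positive.

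So $V$ and $W$ satisfy (4). Since $M$ is symmetric, Lemma 1(i) and Theorem 1 show that $\varphi$ does too. Differentiating this inequality at $x$ and using (12) gives $H^\omega\succeq0$.

Now let $r=\operatorname{dist}(S,S')$ and choose $\rho_i=\min(\operatorname{dist}(i,S),r)$. Restricting $H^\omega$ to $S\cup S'$ gives
$$\begin{pmatrix}H_{SS}&\cosh(\omega r)H_{SS'}\\ \cosh(\omega r)H_{S'S}&H_{S'S'}\end{pmatrix}\succeq0 .$$
The Cauchy–Schwarz inequality for this form yields (8). ∎

**Proof of Theorem 5.** First let $\sigma>0$. Take $M$ as in the previous proof, with $\rho_i=\operatorname{dist}(i,o)$, so that $|h|_o^2=\langle h,Mh\rangle$. For $u\in\{V,W,\varphi,\psi\}$, let $u'$ be the corresponding function for the second problem, and set
$$\Gamma_u(z,z')=\langle\nabla u(z)-\nabla u'(z'),M(z-z')\rangle .$$
All these gradients are Lipschitz, by assumption or by [6]. Hence each $\Gamma_u$ has at most quadratic growth.

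*Coupling the conditional laws.* Fix $x,x'$. Start from independent $Y_0\sim\pi(\cdot\mid x)$ and $Y_0'\sim\pi'(\cdot\mid x')$. Run
$$dY_t=\big(x-\nabla\psi(Y_t)-\sigma^2\nabla W(Y_t)\big)dt+\sqrt2\,\sigma\,dB_t$$
and its primed analogue with the same Brownian motion. By (1), each process is stationary. In particular $\mathbb EY_t=\nabla\varphi(x)$ and $\mathbb EY'_t=\nabla\varphi'(x')$. The noise cancels in the difference, so
$$\tfrac12\tfrac d{dt}\mathbb E|Y_t-Y_t'|_o^2=\Gamma_\varphi(x,x')-\mathbb E(\Gamma_\psi+\sigma^2\Gamma_W)(Y_t,Y_t').$$
For an integer $n\ge1$, let $Q_n(x,x';\cdot)$ be the law of $(Y_t,Y_t')$ averaged over $t\in[0,n]$. It couples the two conditional laws, and
$$\int(\Gamma_\psi+\sigma^2\Gamma_W)\,dQ_n(x,x';\cdot)\le\Gamma_\varphi(x,x')+\frac1{2n}\mathbb E|Y_0-Y_0'|_o^2 .\tag{14}$$
Define a kernel $\tilde Q_n(y,y';\cdot)$ in the same way, with the roles of the two marginals exchanged.

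*Coupling the plans.* Start from $\mathbf X_0\sim\alpha\otimes\alpha'$. Draw alternately $\mathbf Y_k\sim Q_n(\mathbf X_k;\cdot)$ and $\mathbf X_{k+1}\sim\tilde Q_n(\mathbf Y_k;\cdot)$. For every $k$, the pair $(\mathbf X_{k+1},\mathbf Y_k)$ defines a coupling of $\pi$ and $\pi'$.

In particular, all second moments are fixed. Below, $C$ denotes a constant independent of $k$ and $n$. Adding (14) and its analogue for $\tilde Q_n$ gives
$$\sigma^2\,\mathbb E\big[\Gamma_V(\mathbf X_{k+1})+\Gamma_W(\mathbf Y_k)\big]\le\mathbb E\Gamma_\varphi(\mathbf X_k)-\mathbb E\Gamma_\varphi(\mathbf X_{k+1})+C/n .$$
Sum over $0\le k<n$. The differences telescope, and $\mathbb E\Gamma_\varphi(\mathbf X_k)$ is bounded. So one of these couplings satisfies $\mathbb E[\Gamma_V+\Gamma_W]\le C/n$.

*Conclusion.* By (12), (13) and Young's inequality,
$$\begin{aligned}\Gamma_V(x,x')&\ge\ell_\eta|x-x'|_o^2-|\nabla V(x')-\nabla V'(x')|_o\,|x-x'|_o\\&\ge\frac{\ell_\eta}2|x-x'|_o^2-\frac1{2\ell_\eta}|\nabla V(x')-\nabla V'(x')|_o^2 .\end{aligned}$$
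The same bound holds for $W$. Letting $n\to\infty$ proves (9).

As $\sigma\to0$, the entropic plans converge weakly to the unique unregularized plans [26]. The left side of (9) is weakly lower semicontinuous in $(\pi,\pi')$, and the right side does not depend on $\sigma$. This proves the case $\sigma=0$. ∎

**Proof of Corollary 1.** Up to a normalizing constant, set
$$V'(x)=V(x_N,x^*_{N^c})+\tfrac\ell2|x_{N^c}-x^*_{N^c}|^2,$$
and define $W'$ likewise. Their Hessians lie between $\ell I$ and $\kappa\ell I$. The plan $\pi'$ is the product of $\pi^{o,r}$ and a Gaussian plan.

If $\operatorname{dist}(j,o)<r$, then $\partial_jV=\partial_jV'$ by the Markov property. For every $j$, both derivatives vanish at $x^*$, are $\kappa\ell$-Lipschitz, and depend only on the at most $A$ coordinates within distance one of $j$.

Under $\alpha'$, each coordinate outside $N$ has mean $x_i^*$ and variance $1/\ell$. Integration by parts gives
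$$\ell\,\mathbb E|X_N-x_N^*|^2\le\mathbb E\langle\nabla_NV',X_N-x_N^*\rangle=|N|\le Ar^k .$$
Hence $\mathbb E_{\alpha'}(\partial_jV-\partial_jV')^2\le8\kappa^2\ell Ar^k$. With $\eta=3\omega/4$, we obtain
$$\mathbb E_{\alpha'}|\nabla V-\nabla V'|_o^2\le8\kappa^2\ell A^2r^k\sum_{s\ge r}s^ke^{-3\omega s/2}\le C(\kappa,A,k)\,\ell\,e^{-\omega r}.$$
The same bound holds for $W$. Since $|h_o|\le|h|_o$, Theorem 5 gives the first claim.

It follows that the $L^2$ norms of $X_o-Y_o$ under $\pi$ and $\pi^{o,r}$ differ by at most $\sqrt2\,C\ell^{-1/2}e^{-\omega r/2}$. The triangle inequality in $\mathbb R^d$ gives the second claim. ∎

### A.3 Proof of Theorem 6

*Solving the system.* Normalize $\alpha$ and $\beta$ to mass one. This changes $V,W$ by constants, which affects no cone $\mathcal C(R)$. The proof of Proposition 3 gives a solution of (10) in $\mathcal C(R^*)\times\mathcal C(R)$, and the finiteness of $\mathcal E$ shows that its plan has finite mass. For existence alone, take $R$ to be the identity.

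Restoring the masses adds constants $k_1,k_2$ to the right sides of (10). Since $\tau<1$, the system $a+\tau b=k_1$, $b+\tau a=k_2$ has a solution. Then $(\varphi+a,\psi+b)$ solves (10) for the original measures and lies in the same cones.

*Optimality.* Let $\pi$ be the plan (1) for this solution. Write $r=d\pi/d(\alpha\otimes\beta)$, $r_1=d\pi_1/d\alpha$ and $r_2=d\pi_2/d\beta$. System (10) gives $r_1=e^{-f/\gamma}$ and $r_2=e^{-g/\gamma}$. Therefore
$$|x-y|^2+2\sigma^2\log r+\gamma\log r_1+\gamma\log r_2=0 .\tag{15}$$
Since $s\log s\ge-1$, the negative part of each term is $\pi$-integrable. By (15), every term is $\pi$-integrable, so $J(\pi)<\infty$.

Let $\pi'$ be any measure with $J(\pi')<\infty$. Young's inequality $s'\log s\le\mathsf h(s')+s-1$ shows that the positive part of each term in (15) is $\pi'$-integrable. By (15) again, every term is $\pi'$-integrable.

Apply the identity $\mathsf h(s')=s\,\mathsf h(s'/s)+s'\log s-s+1$ to the three entropies in $J(\pi')$, and use (15). This gives
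$$J(\pi')-J(\pi)=2\sigma^2\mathrm{KL}(\pi'\|\pi)+\gamma\,\mathrm{KL}(\pi'_1\|\pi_1)+\gamma\,\mathrm{KL}(\pi_2'\|\pi_2).$$
So $\pi$ is the unique minimizer.

*Conclusion.* The plan determines the continuous functions $\varphi,\psi$ up to constants, so they do not depend on $R$. Proposition 2 gives $\Phi\in\mathcal C(R^*)$, which proves (i).

The function $\Phi$ is a finite log-Laplace transform. It is therefore smooth and convex, and its gradient is the conditional mean $T$. The proofs of Theorems 2, 3 and 4 use only convexity, differentiability and membership in the cones. They apply unchanged to $\Phi$ and $\psi$, which proves (ii). ∎
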